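\documentclass[onecolumn,prx,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{informal}[1]
{\par\medskip\noindent\textbf{#1 (informal).}\ \itshape}{\par\medskip}

\newcommand{\pt}{\mathrm{pt}}
\newcommand{\E}{\mathbb E}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\even}{\operatorname{even}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}

\begin{document}
\title{Expansion of pattern transfer graphs and the spectral gap of an arbitrary quantum gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pattern transfer graph records how quantum dynamics changes the supports of Pauli operators. Its connectivity determines how much of the gauge freedom caused by state preparation and measurement errors is removed by a known gate or Hamiltonian. We ask how \emph{well} connected this graph is. Although it has $2^n$ vertices, a small spectral gap has only two possible causes: a weakly coupled bipartition of the $n$ qubits, or an approximate spin-reversal symmetry. Let $\phi$ measure the distance to the nearer of these obstructions. For every Hamiltonian, the gap of the graph is $\Theta(\phi)$, with universal constants. For every unitary gate, it lies between $\Omega(\phi/n)$ and $O(\phi)$. We then prove that the graph controls all moments. For any ensemble invariant under single-qubit rotations, the gap on $L^2(\mathrm{PU}(2^n))$ is at least $\Omega(n^{-2})$ times the gap of its graph. Hence any fixed $n$-qubit gate, interleaved with random single-qubit gates, has gap $\Omega(\phi/n^3)$ in every moment. For $\phi>0$, it generates unitary $t$-designs with $O(n^4t/\phi)$ uses, for all $t$. No locality, circuit decomposition or chaos assumption on the gate is needed.
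\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Errors in state preparation and measurement (SPAM) hide part of the description of a quantum device. When single-qubit gates are trusted, the hidden part is a gauge that rescales each Pauli operator by a factor depending on its support, or \emph{pattern}. The pattern transfer graph has the patterns as vertices and one edge for each nonzero transfer amplitude. It was introduced for Clifford gates in Ref.~\cite{Chen23} and extended to arbitrary channels and generators by Xu, Liu and Chen~\cite{XLC}. Their first-order result on individual Lindbladian coefficients assumes that the graph of the ideal dynamics is connected on the $2^n-1$ nonempty patterns.

On a graph this large, connectivity alone is a weak guarantee. Some set of patterns might exchange exponentially little weight with its complement, and a gauge could then jump across that set with almost no effect on the dynamics. There are doubly exponentially many sets to consider, and a non-Clifford gate may have only exponentially small amplitudes. This suggests a quantitative question: \emph{for which dynamics is the pattern transfer graph an expander?}

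Two obstructions are easy to see. If the dynamics does not couple a set $A$ of qubits to the rest, patterns inside $A$ stay inside $A$. If it commutes with spin reversal, the symmetry behind the sign ambiguity found in Ref.~\cite{XLC}, then the parity of the Pauli weight is conserved.

In this work, we show that there are no other obstructions, even approximate ones. The distance to these two determines the gap up to a constant for Hamiltonians, and up to a factor $O(n)$ for gates.

The answer also matters outside calibration. The graph describes only the second moment of a circuit that alternates the gate with random single-qubit rotations. We prove that its gap nevertheless bounds the gap of every moment, with a polynomial loss. This determines, up to a polynomial in $n$, the spectral gap of an arbitrary many-qubit gate on the whole projective unitary group.

Section~\ref{sec:summary} states the results, and Secs.~\ref{sec:prior} and~\ref{sec:prelim} cover earlier work and notation. We treat Hamiltonians in Sec.~\ref{sec:ham}, gates in Sec.~\ref{sec:gate}, and higher moments in Sec.~\ref{sec:lift}. Section~\ref{sec:case} gives examples, and Sec.~\ref{sec:outlook} lists what remains open.

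\section{Summary of results}\label{sec:summary}

We weight each edge of the pattern transfer graph by the square of its transfer amplitude. Throughout, $n\ge2$, and all implied constants are universal.

\textbf{Hamiltonian evolution. }For $H=\sum_a c_aP_a$, give the term $P_a$ the weight $c_a^2$. Let $\phi(H)$ be the smaller of two numbers: the minimum total weight crossing a bipartition of the qubits, and the total weight of the terms acting on an even number of qubits.

\begin{informal}{Theorem~\ref{thm:ham}}
The Laplacian gap of the pattern transfer graph of any Hamiltonian $H$ lies between $\phi(H)/70$ and $12\phi(H)$.
\end{informal}

Thus a minimum cut on $n$ vertices controls a graph on $2^n$ vertices, without the quadratic loss of Cheeger's inequality. The proof expands functions on the graph in three-colorings of the qubits, where the third color represents spin reversal.

\textbf{General gates. }For a unitary $U$, let $\phi(U)$ be the smaller of its least operator entanglement across a bipartition and its infidelity with its own spin reverse. Entanglement is measured by linear entropy, and the output qubits may be regrouped freely.

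\begin{informal}{Theorem~\ref{thm:gate}}
The gap of the random walk on the pattern transfer graph of any gate $U$ lies between $\Omega(\phi(U)/n)$ and $3\phi(U)$. The lower bound extends to arbitrary ensembles of gates.
\end{informal}

\textbf{All moments. }Surround a gate drawn from any ensemble with Haar-random single-qubit gates. Write $\gamma_t$ for the gap of the $t$th moment and $\gamma_\infty=\inf_t\gamma_t$. The gap of the graph is $\gamma_2$.

\begin{informal}{Theorem~\ref{thm:lift}}
For every ensemble, $\gamma_4=\Omega(\gamma_2/n)$ and $\gamma_\infty=\Omega(\gamma_4/n)$.
\end{informal}

Combining the last two theorems gives our main result.

\begin{informal}{Corollary~\ref{cor:main}}
Every $n$-qubit gate satisfies $\Omega(\phi(U)/n^3)\le\gamma_\infty(U)\le3\phi(U)$.
\end{informal}

\section{Prior works}\label{sec:prior}

References~\cite{Chen23,XLC} characterize learnability through the cycles and components of the pattern transfer graph, and Ref.~\cite{FST} studies gauge freedom for local Lindbladians. The two obstructions are known in qualitative form from universality theory. Bremner, Dodd, Nielsen and Bacon~\cite{BDNB} showed that a Hamiltonian connecting all qubits is universal with single-qubit gates exactly when it has a term of even weight. Brylinski and Brylinski~\cite{BB} proved that every entangling two-qudit gate is universal with local gates. Our theorems are quantitative counterparts of these results.

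The description of second moments by a Markov chain on Pauli operators goes back to Refs.~\cite{ODP,HL}. The two-color picture of Haar-random gates, in which a domain wall loses weight at each gate, is also standard~\cite{NVH,DHB}. Section~\ref{sec:ham} builds on that picture. The third color makes the expansion overcomplete and creates moves that lose no weight, which require a new argument. Gaps on general architectures were bounded in Refs.~\cite{MH,Belkin}, and local stochastic Hamiltonians were treated in Ref.~\cite{Onorati}. Cuts appear as obstructions to design formation in Ref.~\cite{BAC}. Dong and Fan~\cite{DF} express the large-representation limit for Haar walks on a weighted graph through its minimum cut.

For higher moments, the work of Brand\~ao, Harrow and Horodecki~\cite{BHH} was followed by inverse-polynomial gaps for all $t\le O(2^{n/2})$~\cite{CHH}. Baer and Haah~\cite{BH} then proved constant gaps in every representation for Haar brickwork circuits and random Pauli rotations. Their exact values~\cite{DF}, and optimal design depths for brickwork and all-to-all circuits~\cite{Li}, are now known. For those ensembles, these results are sharper than ours. Their proofs use the subgroups from which the gates are drawn. Comparison theorems extend such bounds to other local gate distributions, at a cost set by the gap of the local distribution~\cite{Yada}. For a single gate on all $n$ qubits, that gap is the unknown quantity. General results on compact groups~\cite{BG,Varju} have constants that depend on the group, here of dimension $4^n-1$.

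To our knowledge, no bound with polynomial loss was known for an arbitrary $n$-qubit gate, even at $t=2$. We also know of no earlier comparison of $\gamma_\infty$ with $\gamma_2$ that covers all locally invariant ensembles. In proving that comparison we borrow two tools from Haah, Liu and Tan~\cite{HLT} and from Ref.~\cite{BH}: the Casimir operator written as a sum over Paulis, and the $\mathfrak{su}(2)$ generated by an anticommuting pair.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pattern functions and weighted graphs}

Let $d=2^n$, and let $P_a$, $a\in\mathbb F_2^{2n}$, be the Hermitian Pauli operators. The pattern $\pt(a)\subseteq[n]$ is the support of $P_a$. For operators, $\|X\|_2^2=\tr(X^\dagger X)/d$, and $\|X\|$ is the operator norm. Superoperators are written as matrices in the Pauli basis, with Frobenius norm $\|\cdot\|_F$. We put $\mathcal U(X)=UXU^\dagger$ and $\mathcal L_H(X)=-i[H,X]$. A \emph{cut} is a set $A$ with $\varnothing\ne A\subsetneq[n]$.

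Let $\mathcal F$ be the space of real functions of $a$ that depend only on $\pt(a)$, with inner product $\langle f,g\rangle=\sum_af(a)g(a)$. Let $T_f$ be the diagonal superoperator $P_a\mapsto f(a)P_a$. By Schur's lemma, the $T_f$ span the superoperators commuting with all single-qubit gates, and the gauges of Ref.~\cite{XLC} have this form. Define
\[
\mathcal F_0=\Big\{f\in\mathcal F:\ f(0)=0,\ \sum_af(a)=0\Big\}.
\]
Its orthogonal complement consists of the $f$ for which $T_f$ commutes with every unitary channel.

\begin{definition}[Gap of a pattern transfer graph]
For a Hamiltonian $H$, the Laplacian $\Delta_H$ is the symmetric operator on $\mathcal F$ with
\begin{equation}\label{eq:lap}
\langle f,\Delta_Hf\rangle=\frac12\sum_{a,b}(\mathcal L_H)_{ab}^2\big(f(a)-f(b)\big)^2=\frac12\big\|[T_f,\mathcal L_H]\big\|_F^2 .
\end{equation}
Its gap $\lambda(H)$ is its least eigenvalue on $\mathcal F_0$. For a unitary $U$, the walk operator $K_U$ on $\mathcal F$ is defined by
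\begin{equation}\label{eq:walk}
\langle g,K_Uf\rangle=\sum_{a,b}g(a)\,\mathcal U_{ab}^2\,f(b)=\tr\big(T_g\,\mathcal UT_f\,\mathcal U^\dagger\big).
\end{equation}
For a probability distribution $\nu$ on unitaries, put $K_\nu=\E_{U\sim\nu}K_U$ and $\gamma_{\pt}(\nu)=1-\|K_\nu|_{\mathcal F_0}\|$. A fixed gate is identified with a point mass.
\end{definition}

The matrix $(\mathcal U_{ab}^2)$ is doubly stochastic and fixes the label $0$. Hence $K_U$ preserves $\mathcal F_0$ and is the identity on $\mathcal F_0^\perp$. By Eq.~\eqref{eq:walk}, $T_{K_Uf}$ is the orthogonal projection of $\mathcal UT_f\,\mathcal U^\dagger$ onto $\{T_g:g\in\mathcal F\}$.

\subsection{Three colors}

We have $\mathcal F=(\mathbb R^2)^{\otimes n}$. On one qubit, a function is a pair $(f_0,f_1)$ of values on the identity and on the other Paulis, with squared norm $f_0^2+3f_1^2$. The unit vectors
\[
\omega_1=(1,0),\qquad \omega_2=-\tfrac12(1,1),\qquad \omega_3=-\tfrac12(1,-1)
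\]
satisfy
\begin{equation}\label{eq:trine}
\omega_1+\omega_2+\omega_3=0,\qquad \langle\omega_k,\omega_l\rangle=-\tfrac12\quad(k\ne l).
\end{equation}
As superoperators, they are proportional to complete depolarization, the identity and spin reversal, respectively. A \emph{coloring} $\kappa\in\{1,2,3\}^n$ gives the unit vector $\omega_\kappa=\bigotimes_i\omega_{\kappa_i}$. We call the colorings $1^n$ and $2^n$ \emph{trivial}. Their vectors span $\mathcal F_0^\perp$.

A nontrivial $\omega_\kappa$ has overlap at most $1/2$ in absolute value with each trivial vector. The Gram matrix of the two trivial vectors has eigenvalues at least $3/4$. The projection of $\omega_\kappa$ onto $\mathcal F_0^\perp$ therefore has squared norm at most $2/3$, so
\begin{equation}\label{eq:third}
\|\mathrm{Proj}_{\mathcal F_0}\,\omega_\kappa\|^2\ge\tfrac13\qquad\text{for nontrivial }\kappa.
\end{equation}

\subsection{Moment gaps}

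One \emph{step} of the ensemble $\nu$ is the unitary $gUg'$. Here $U\sim\nu$, and $g,g'$ are independent tensor products of Haar-random single-qubit gates. Define
\[
\gamma_t(\nu)=1-\max_\rho\big\|\E\,\rho(gUg')\big\|,
\]
where $\rho$ ranges over the nontrivial irreducible constituents of $V\mapsto V^{\otimes t}\otimes\overline V^{\otimes t}$. These gaps are nonincreasing in $t$. Every irreducible representation of $\mathrm{PU}(d)$ occurs for some $t$, so $\gamma_\infty=\inf_t\gamma_t$ is the gap on $L^2(\mathrm{PU}(d))$.

For $t=2$, the representation is conjugation on superoperators. Averaging over $g$ and $g'$ projects onto the span of the $T_f$, and therefore
\begin{equation}\label{eq:two}
\gamma_2(\nu)=\gamma_{\pt}(\nu).
\end{equation}

\section{Expansion for Hamiltonian evolution}\label{sec:ham}

\subsection{The minimum-cut formula}

For $H=\sum_{a\ne0}c_aP_a$ and nonempty $S\subseteq[n]$, put $w_S=\sum_{\pt(a)=S}c_a^2$. Let $\cut_w(A)$ be the sum of $w_S$ over the sets meeting both $A$ and $A^c$. Let $\even(w)$ be the sum over the sets of even size. Define
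\[
\phi(H)=\phi(w)=\min\Big\{\min_{A}\cut_w(A),\ \even(w)\Big\},
\]
where $A$ ranges over cuts.

\begin{theorem}[Hamiltonian expansion]\label{thm:ham}
Every Hamiltonian on $n\ge2$ qubits satisfies
\[
\phi(H)/70\le\lambda(H)\le12\,\phi(H).
\]
\end{theorem}

We first compute the contribution of one term. Let $R_k$ be the symmetric operator on $\mathbb R^2$ that fixes $\omega_k$ and multiplies its orthogonal complement by $-1/3$. Colors $1$ and $2$ are \emph{allowed} on every set $S$, and color $3$ is allowed when $|S|$ is odd. For $|S|\ge2$, let $\Pi_S$ be the orthogonal projection onto the span of the vectors $\omega_k^{\otimes S}$ with $k$ allowed. Operators indexed by $S$ act as the identity on the other qubits.

\begin{lemma}[Local form of the Laplacian]\label{lem:local}
We have $\Delta_H=\Delta_w:=2\sum_Sw_SD_S$, where
\begin{equation}\label{eq:DS}
D_S=I-R_1^{\otimes S}-R_2^{\otimes S}+(-1)^{|S|}R_3^{\otimes S}.
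\end{equation}
Moreover, $D_S=0$ for $|S|=1$, and $D_S\succeq\frac49(I-\Pi_S)$ for $|S|\ge2$.
\end{lemma}

\begin{proof}
On functions of a Pauli label $b$, let $\tau_a$ be translation by $a$. Let $\chi_a$ be multiplication by $+1$ or $-1$ according as $P_a$ and $P_b$ commute or anticommute. These are commuting involutions. The entry $(\mathcal L_H)_{a+b,b}$ is $\pm2c_a$ in the anticommuting case and zero otherwise. Thus
\[
\langle f,\Delta_Hf\rangle=2\sum_ac_a^2\,\langle f,(1-\chi_a)(1-\tau_a)f\rangle.
\]
On one qubit with $a\neq0$, the compressions of $\chi_a$, $\tau_a$ and $\chi_a\tau_a$ to pattern functions send $(f_0,f_1)$ to
\[
\Big(f_0,-\frac{f_1}3\Big),\qquad\Big(f_1,\frac{f_0+2f_1}3\Big),\qquad\Big(f_1,\frac{f_0-2f_1}3\Big).
\]
These maps are $R_1$, $R_2$ and $-R_3$. Taking tensor products proves Eq.~\eqref{eq:DS}, and $R_1+R_2+R_3=I$ settles the case $|S|=1$.

Let $S=\pt(a)$. The vector $\omega_1^{\otimes S}$ is fixed by $\chi_a$, and $\omega_2^{\otimes S}$ is fixed by $\tau_a$. Also $\chi_a\tau_a\omega_3^{\otimes S}=(-1)^{|S|}\omega_3^{\otimes S}$. Since $(1-\chi_a)(1-\tau_a)=(1-\chi_a)(1+\chi_a\tau_a)$, we obtain $D_S\Pi_S=0$. On $\ker\Pi_S$, the quadratic form of $R_k^{\otimes S}$ is at most $1/9$ for each allowed $k$. In addition, $R_3^{\otimes S}\succeq-I/3$. The form of $D_S$ on this kernel is therefore at least $1-\frac39$ for odd $|S|$, and at least $1-\frac29-\frac13$ for even $|S|$.
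\end{proof}

\subsection{Contraction of colorings}

We bound the spectrum by proving contraction in the seminorm
\[
\cn f=\min\Big\{\sum_{\kappa\text{ nontrivial}}|x_\kappa|:\ f=\sum_\kappa x_\kappa\omega_\kappa\Big\},
\]
which vanishes exactly on $\mathcal F_0^\perp$. Given a coloring, we divide the sets $S$ with $|S|\ge2$ into three classes. A set is \emph{settled} if it is monochromatic in an allowed color. It is \emph{critical} if it is a pair colored $13$ or $23$, or a triple colored $123$, in any order. Every other set is \emph{lossy}.

\begin{lemma}[One and two projections]\label{lem:proj}
Let $|S|\ge2$, and let $\kappa(k)$ be the coloring obtained from $\kappa$ by giving all of $S$ the color $k$.
\begin{enumerate}
\item[(a)] We have $\Pi_S\omega_\kappa=\sum_{k\ \mathrm{allowed}}y_k\,\omega_{\kappa(k)}$ with $\sum_k|y_k|\le1$. If $S$ is lossy, then $\sum_k|y_k|\le5/6$.
\item[(b)] Suppose $S$ is critical. If $S'\ne S$ meets $S$ and $|S'|\ge2$, then $\cn{\Pi_{S'}\Pi_S\omega_\kappa}\le17/18$.
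\end{enumerate}
\end{lemma}

The proof is a short calculation, given in Appendix~\ref{app:proj}. Each $\Pi_S$ fixes the two trivial vectors, so part (a) shows that it never increases the seminorm.

\begin{proof}[Proof of Theorem~\ref{thm:ham}]
Write $\phi=\phi(w)$. For the upper bound, note that $\langle\omega_k,R_l\omega_k\rangle=\delta_{kl}$. By Lemma~\ref{lem:local}, the coloring equal to $2$ on $A$ and $1$ on $A^c$ has $\langle\omega_\kappa,\Delta_w\omega_\kappa\rangle=2\cut_w(A)$. The coloring $3^n$ gives $4\even(w)$. Since $\Delta_w$ vanishes on $\mathcal F_0^\perp$, Eq.~\eqref{eq:third} yields $\lambda(H)\le12\phi$.

For the lower bound, assume $\phi>0$ and put $\Lambda=\sum_{|S|\ge2}w_S(I-\Pi_S)$. Then $\Delta_w\succeq\frac89\Lambda$. Give each set $S$ with $|S|\ge2$ an independent Poisson clock of rate $w_S$. The operator $e^{-t\Lambda}$ is the expected time-ordered product of the projections whose clocks ring by time $t$.

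Apply this product to a nontrivial $\omega_\kappa$. The unsettled sets of $\kappa$ have total weight at least $\phi$. Indeed, if $\kappa$ is not constant, they include all sets crossing the cut defined by one color class. If $\kappa=3^n$, they include all even sets. Let $t_1$ be the first ring of an unsettled set, and call that set $S$. Earlier rings leave $\omega_\kappa$ unchanged. If $S$ is lossy or $n=2$, the seminorm at time $t_1$ is at most $5/6$, and we put $t_2=t_1$.

Otherwise $S$ is critical and $n\ge3$. Let $t_2$ be the next ring of a set $S'\ne S$ that meets $S$. These sets also have total weight at least $\phi$. They include all sets crossing the cut $S$ if $S\ne[n]$, and all even sets if $S=[n]$ is a triple. Between $t_1$ and $t_2$, every projection is either $\Pi_S$ or acts outside $S$. We may therefore move the latter projections before $\Pi_S$ and merge the copies of $\Pi_S$. By Lemma~\ref{lem:proj}(a), the moved projections turn $\omega_\kappa$ into a combination of colorings that agree with $\kappa$ on $S$, with coefficients of total absolute value at most one. Part (b) then bounds the seminorm at time $t_2$ by $17/18$.

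In both cases, $t_2$ is stochastically dominated by a sum of two independent exponential times of rate $\phi$. Thus $\Pr[t_2\le2/\phi]\ge1-3e^{-2}>0.59$. By the triangle inequality,
\[
\cn{e^{-2\Lambda/\phi}f}\le\Big(1-\frac{0.59}{18}\Big)\cn f\qquad\text{for all }f\in\mathcal F.
\]
An eigenvector of $\Lambda$ in $\mathcal F_0$ has nonzero seminorm, so its eigenvalue is at least $0.59\phi/36$. Multiplying by $8/9$ gives $\lambda(H)\ge\phi/70$.
\end{proof}

In the first-order theory of Ref.~\cite{XLC}, the gauge $I+\varepsilon T_f$ changes the error generator by $\varepsilon[T_f,\mathcal L_H]$. Theorem~\ref{thm:ham} tells us how large this change must be.

\begin{corollary}[Quantitative gauge fixing]\label{cor:gauge}
The graph of $H$ is connected on the nonempty patterns if and only if $\phi(H)>0$. For every $f\in\mathcal F$ and a uniformly random label $a\ne0$,
\[
\E_a\big\|[T_f,\mathcal L_H](P_a)\big\|_2^2\ \ge\ \frac{\phi(H)}{35}\operatorname{Var}_af(a).
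\]
\end{corollary}

\begin{proof}
By Eq.~\eqref{eq:lap}, connectivity is equivalent to $\lambda(H)>0$. The left side of the inequality equals $2\langle f,\Delta_Hf\rangle/(d^2-1)$. The projection of $f$ onto $\mathcal F_0$ has squared norm $(d^2-1)\operatorname{Var}_af(a)$.
\end{proof}

\section{Expansion for general gates}\label{sec:gate}

\subsection{The two obstructions}

The marginal of the Choi state of $U$ on the input qubits $A$ and output qubits $B$ has purity
\begin{equation}\label{eq:purity}
p(A,B)=2^{-|A|-|B|}\sum_{\pt(a)\subseteq B}\ \sum_{\pt(b)\subseteq A}\mathcal U_{ab}^2 .
\end{equation}
Because the Choi state is pure, $p(A,B)=p(A^c,B^c)$.

Spin reversal is the map $\mathcal R(X)=Y^{\otimes n}X^{\mathsf T}Y^{\otimes n}$, which multiplies $P_a$ by $(-1)^{|\pt(a)|}$. The channel $\mathcal R\,\mathcal U\mathcal R$ is conjugation by $\widetilde U=Y^{\otimes n}\overline UY^{\otimes n}$.

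\begin{definition}[Distance to the obstructions]
For a cut $A$, put
\[
e_A(U)=1-\max_{B\subseteq[n]}p(A,B),\qquad r(U)=1-d^{-2}\big|\tr(U^\dagger\widetilde U)\big|^2.
\]
For an ensemble $\nu$, put $\phi(\nu)=\min\{\min_A\E\,e_A(U),\ \E\,r(U)\}$, where $U\sim\nu$.
\end{definition}

The quantity $e_A(U)$ vanishes exactly when $U$ is a product across $A$ followed by a permutation of the qubits. The quantity $r(U)$ vanishes exactly when $\mathcal U$ commutes with $\mathcal R$.

\begin{theorem}[Gate expansion]\label{thm:gate}
Every ensemble satisfies $\gamma_{\pt}(\nu)\ge\phi(\nu)/(10080\,n)$. Every fixed gate also satisfies $\gamma_{\pt}(U)\le3\phi(U)$.
\end{theorem}

\subsection{Reduction to Hamiltonians}

For each of the $3n$ single-qubit Pauli operators $\sigma$, consider the Hamiltonian $H_\sigma=U^\dagger\sigma U$. Let $w^U$ be the sum of their weight functions. Any nonnegative weight function comes from some Hamiltonian, so Theorem~\ref{thm:ham} applies to $w^U$ and to its averages over $U$.

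\begin{lemma}[Comparison with the walk]\label{lem:compare}
For all $f\in\mathcal F$, we have $\langle f,\Delta_{w^U}f\rangle\le24n\,(\|f\|^2-\|K_Uf\|^2)$.
\end{lemma}

\begin{proof}
Write $\mathcal UT_f\,\mathcal U^\dagger=T_{K_Uf}+\mathcal E$. By orthogonality, $\|\mathcal E\|_F^2=\|f\|^2-\|K_Uf\|^2$. The superoperator $\mathcal L_\sigma=\mathcal U\mathcal L_{H_\sigma}\mathcal U^\dagger$ has operator norm $2$ and commutes with $T_{K_Uf}$. Hence
\[
\|[T_f,\mathcal L_{H_\sigma}]\|_F=\|[\mathcal E,\mathcal L_\sigma]\|_F\le4\|\mathcal E\|_F.
\]
Now use Eq.~\eqref{eq:lap} and sum over $\sigma$.
\end{proof}

It remains to show that a small cut of $w^U$ forces $U$ to be nearly a product. The key point is that the Pauli algebra of one output qubit cannot be shared between two sides without terms that cross the cut.

\begin{lemma}[From single-qubit operators to the whole gate]\label{lem:cuts}
For every cut $A$, we have $e_A(U)\le3\cut_{w^U}(A)$. Moreover, $r(U)\le\frac12\even(w^U)$.
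\end{lemma}

\begin{proof}
\emph{Step 1: assign each output qubit to one side.}
Fix an output qubit $j$, and let $H_x,H_y,H_z$ be its three Hamiltonians. They are traceless unitaries with $\{H_\alpha,H_\beta\}=2\delta_{\alpha\beta}I$. Split their Pauli expansions as
\[
H_\alpha=L_\alpha+M_\alpha+C_\alpha,
\]
where $L_\alpha$ is supported in $A$, $M_\alpha$ is supported in $A^c$, and $C_\alpha$ contains the crossing terms. Let $l_j,m_j,c_j$ be the sums over $\alpha$ of the squared $2$-norms of these three parts. Then $l_j+m_j+c_j=3$ and $\sum_jc_j=\cut_{w^U}(A)$.

The operators $L_\alpha$ and $M_\alpha$ are normalized partial traces of a unitary, so $N_\alpha=L_\alpha+M_\alpha$ has operator norm at most $2$. The identity $H_\alpha H_\beta-N_\alpha N_\beta=C_\alpha H_\beta+N_\alpha C_\beta$ gives
\[
\big\|\{N_\alpha,N_\beta\}-2\delta_{\alpha\beta}I\big\|_2\le3\big(\|C_\alpha\|_2+\|C_\beta\|_2\big).
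\]
The crossing part of the operator on the left is $2(L_\alpha M_\beta+L_\beta M_\alpha)$. Squaring and summing over $\alpha,\beta$, we find
\[
8\,l_jm_j+8\sum_{\alpha,\beta}\langle L_\alpha,L_\beta\rangle\langle M_\alpha,M_\beta\rangle\le108\,c_j,
\]
where the inner products are those of $\|\cdot\|_2$. The sum is the trace of a product of two real Gram matrices, so it is nonnegative. Put $\mu_j=\min(l_j,m_j)\le3/2$. Since $\max(l_j,m_j)\ge(3-c_j)/2$, we obtain $\mu_j(3-c_j)\le27c_j$. Thus $3\mu_j\le28.5c_j$, and
\begin{equation}\label{eq:side}
\mu_j+c_j\le12c_j.
\end{equation}
Let $B=\{j:l_j\ge m_j\}$.

\emph{Step 2: combine the output qubits.}
For an operator $X$ and a set $J$, let $q_J(X)$ be the squared $2$-norm of the part of its Pauli expansion that meets $J$. Let $P_J$ denote a uniformly random Pauli supported in $J$, with the identity included. Then $q_J(X)=\frac12\E\|[X,P_J]\|_2^2$. Using this identity twice, with independent Paulis, gives
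\[
\epsilon(J,A):=\E\,q_{A^c}(U^\dagger P_JU)=\E\,q_J(UP_{A^c}U^\dagger).
\]
The last expression is subadditive in $J$. Also $\epsilon(\{j\},A)=(m_j+c_j)/4$ and $\epsilon(\{j\},A^c)=(l_j+c_j)/4$. By Eq.~\eqref{eq:side},
\[
\epsilon(B,A)+\epsilon(B^c,A^c)\le3\cut_{w^U}(A).
\]
Equation~\eqref{eq:purity} reads $p(A,B)=2^{|B|-|A|}(1-\epsilon(B,A))$. Multiplying by the same formula for the complements cancels the powers of two:
\[
p(A,B)\ge p(A,B)\,p(A^c,B^c)=\big(1-\epsilon(B,A)\big)\big(1-\epsilon(B^c,A^c)\big)\ge1-3\cut_{w^U}(A).
\]
This proves the first claim.

\emph{Step 3: spin reversal.}
We have $\widetilde U^\dagger\sigma\widetilde U=-\mathcal R(H_\sigma)$. Therefore $H_\sigma-\widetilde U^\dagger\sigma\widetilde U$ is twice the even-weight part of $H_\sigma$. Expand $V=U\widetilde U^\dagger=\sum_av_aP_a$. Each $P_a$ anticommutes with $2|\pt(a)|$ of the operators $\sigma$, so
\[
4\even(w^U)=\sum_\sigma\|[V,\sigma]\|_2^2=8\sum_a|\pt(a)|\,|v_a|^2\ge8(1-|v_0|^2)=8\,r(U).\qedhere
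\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
Put $w=\E\,w^U$. Lemma~\ref{lem:cuts} gives $\phi(w)\ge\phi(\nu)/3$. Choose a unit vector $f\in\mathcal F_0$ with $\|K_\nu f\|=1-\gamma_{\pt}(\nu)$. By Theorem~\ref{thm:ham}, Lemma~\ref{lem:compare} and convexity,
\[
\frac{\phi(\nu)}{210}\le\langle f,\Delta_wf\rangle\le24n\big(1-\|K_\nu f\|^2\big)\le48n\,\gamma_{\pt}(\nu).
\]

For the upper bound, let $\omega_A$ be the vector of the coloring equal to $2$ on $A$ and $1$ elsewhere. Equation~\eqref{eq:walk} gives
\[
|\langle\omega_B,K_U\omega_A\rangle|=p(A,B),\qquad \langle\omega_{3^n},K_U\omega_{3^n}\rangle=1-r(U).
\]
We may assume $\phi(U)<1/3$. For a cut $A$ and $B\in\{\varnothing,[n]\}$, we have $p(A,B)\le1/2$. Hence there are nontrivial coloring vectors $v,v'$ with $|\langle v',K_Uv\rangle|=1-\phi(U)$. Decompose them along $\mathcal F_0\oplus\mathcal F_0^\perp$. Cauchy--Schwarz and Eq.~\eqref{eq:third} give
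\[
1-\phi(U)\le\|v_\perp\|\|v'_\perp\|+(1-\gamma_{\pt})\|v_0\|\|v'_0\|\le1-\gamma_{\pt}/3.\qedhere
\]
\end{proof}

\section{From the pattern transfer graph to all moments}\label{sec:lift}

\subsection{A comparison of moment gaps}

\begin{theorem}[The graph controls every moment]\label{thm:lift}
Every ensemble $\nu$ satisfies
\[
\gamma_4(\nu)\ge\frac{\gamma_2(\nu)}{3072\,n},\qquad \gamma_\infty(\nu)\ge\frac{\gamma_4(\nu)}{1008\,n}.
\]
\end{theorem}

The idea is as follows. In any representation, the slowest vector is invariant under single-qubit rotations, so it has zero charge under rotations about $Z_1$. If the gap is very small, the charge is still likely to be zero after many steps. However, the second and fourth moments of the charge are polynomials of bounded degree in the circuit, \emph{whatever the representation}. Once they approach their Haar values, the charge is nonzero with constant probability.

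For a representation $\rho$ of $\mathrm{PU}(d)$, define the linear map $J$ by $\rho(e^{i\theta H})=e^{i\theta J(H)}$. Put $J_a=J(P_a)$, and let $\ntr$ be the normalized trace on the representation space. All nonidentity Paulis are unitarily conjugate, so $h_t=\ntr\,J_a^t$ is independent of $a\ne0$.

\begin{lemma}[Bounded kurtosis]\label{lem:kurt}
In every nontrivial irreducible representation of $\mathrm{PU}(d)$, we have $h_4\le6h_2^2$ and $h_2\ge2/3$.
\end{lemma}

\begin{proof}
Suppose $P_a$ and $P_b$ anticommute. For real $x,y$, the operator $xP_a+yP_b$ is conjugate to $\sqrt{x^2+y^2}\,P_a$. Hence $\ntr(xJ_a+yJ_b)^4=h_4(x^2+y^2)^2$. Comparing coefficients of $x^2y^2$ and using Cauchy--Schwarz gives
\[
h_4=2\,\ntr(J_a^2J_b^2)+\ntr(J_aJ_bJ_aJ_b)\le3\,\ntr(J_a^2J_b^2).
\]
The Casimir operator $\sum_{b\ne0}J_b^2$ is scalar by Schur's lemma, so it equals $(d^2-1)h_2I$. Every $\ntr(J_a^2J_b^2)$ is nonnegative, and $d^2/2$ of the Paulis anticommute with $P_a$. Therefore
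\[
(d^2-1)h_2^2=\sum_{b\ne0}\ntr(J_a^2J_b^2)\ge\frac{d^2}{6}h_4.
\]
Finally, $e^{i\pi P_a}=-I$ acts trivially, so the eigenvalues of $J_a$ are even integers. They are not all zero because $\rho$ is nontrivial. Thus $0<4h_2\le h_4\le6h_2^2$.
\end{proof}

Let $\mathcal P_t$ be the span of the matrix entries of $V^{\otimes t}\otimes\overline V^{\otimes t}$, viewed as functions on $\mathrm{PU}(d)$. Integrals below use Haar probability measure. The next lemma is a form of the usual conversion from a gap to relative error.

\begin{lemma}[Nonnegative polynomials]\label{lem:poly}
Let $W$ be a product of $k$ independent factors, each distributed as a step of $\nu$ or as the inverse of a step. Every nonnegative $F\in\mathcal P_t$ satisfies
\[
\Big|\E\,F(W)-\int F\Big|\le d^{4t}(1-\gamma_t)^k\int F.
\]
\end{lemma}

\begin{proof}
The space $\mathcal P_t$ is translation invariant and has dimension $N\le d^{4t}$. For an orthonormal basis $(e_i)$, the function $\sum_i|e_i|^2$ is therefore the constant $N$. Thus $\|G\|_{L^\infty}\le\sqrt N\|G\|_{L^2}$ for all $G\in\mathcal P_t$. Together with $\|F\|_{L^2}^2\le\|F\|_{L^\infty}\int F$, this gives $\|F\|_{L^2}\le\sqrt N\int F$. The function $G(V)=\E\,F(WV)-\int F$ lies in $\mathcal P_t$ and has $L^2$ norm at most $(1-\gamma_t)^k\|F\|_{L^2}$. Evaluate it at $V=I$.
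\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
If $\gamma_2=0$, all the gaps in question vanish, so assume $\gamma_2>0$. Let $\rho$ be a nontrivial irreducible representation. Put $\Phi=\E\,\rho(gUg')$ and $\eta=\|\Phi\|$. We may assume $\eta>0$. Choose a unit vector $\xi$ with $\Phi^\dagger\Phi\xi=\eta^2\xi$. It lies in the range of $\Phi^\dagger$, so it is fixed by all single-qubit gates. In particular, $J(Z_1)\xi=0$.

Let $W$ be a product of $2k$ independent factors, alternating between steps and inverse steps, so that $\E\,\rho(W)=(\Phi^\dagger\Phi)^k$. Let $X$ be the outcome of measuring $J(Z_1)$ in the state $\rho(W)\xi$. Since $\xi$ lies in the kernel of this observable,
\[
\Pr[X=0]\ge\E\,|\langle\xi,\rho(W)\xi\rangle|^2\ge|\E\langle\xi,\rho(W)\xi\rangle|^2=\eta^{4k}.
\]
Consequently,
\begin{equation}\label{eq:charge}
\Pr[X\ne0]\le4k(1-\eta).
\end{equation}

The moments of $X$ are $\E X^t=\E\,F_t(W)$, where
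\[
F_t(V)=\big\langle\xi,\,J(V^\dagger Z_1V)^t\,\xi\big\rangle.
\]
Because $J$ is linear, $F_t\in\mathcal P_t$. It is nonnegative for even $t$, and Schur's lemma gives $\int F_t=h_t$. The relative error in Lemma~\ref{lem:poly}, applied with $2k$ factors, is at most $1/2$ when $k$ equals
\[
k_t=\Big\lceil\frac{(4tn+1)\ln2}{2\gamma_t}\Big\rceil.
\]

First suppose that $\rho$ occurs in the fourth moment. Then $|X|\le8$. Taking $k=k_2\le4n/\gamma_2$ and using Lemma~\ref{lem:kurt}, we obtain
\[
\Pr[X\ne0]\ge\frac{\E X^2}{64}\ge\frac{h_2}{128}\ge\frac1{192}.
\]
Equation~\eqref{eq:charge} gives $1-\eta\ge\gamma_2/(3072n)$. This proves the first claim, and shows that $\gamma_4>0$.

Now let $\rho$ be arbitrary and take $k=k_4\le7n/\gamma_4$. Both $F_2$ and $F_4$ belong to $\mathcal P_4$. By Cauchy--Schwarz and Lemma~\ref{lem:kurt},
\[
\Pr[X\ne0]\ge\frac{(\E X^2)^2}{\E X^4}\ge\frac{(h_2/2)^2}{3h_4/2}\ge\frac1{36}.
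\]
Equation~\eqref{eq:charge} gives $1-\eta\ge\gamma_4/(1008n)$, uniformly in $\rho$.
\end{proof}

\subsection{Consequences for a fixed gate}

\begin{corollary}[Gap of an arbitrary gate]\label{cor:main}
There is a universal constant $c>0$ such that every $n$-qubit unitary satisfies
\[
c\,\phi(U)/n^3\le\gamma_\infty(U)\le3\,\phi(U).
\]
The lower bound also holds for every ensemble. If $\phi=\phi(U)>0$ and $0<\epsilon\le1/2$, then:
\begin{enumerate}
\item[(a)] For every $t$, a sequence of $O\big(n^3(nt+\log(1/\epsilon))/\phi\big)$ steps forms a unitary $t$-design with relative error $\epsilon$.
\item[(b)] Every $n$-qubit unitary is within operator-norm distance $\epsilon$, up to phase, of a circuit made of single-qubit gates and $O\big(n^34^n\log(1/\epsilon)/\phi\big)$ copies of $U$. Neither $U^\dagger$ nor ancillas are needed.
\end{enumerate}
\end{corollary}

\begin{proof}
The gap bounds follow from Eq.~\eqref{eq:two} and Theorems~\ref{thm:gate} and~\ref{thm:lift}. For (a), we use the known fact that $k\ge\gamma_t^{-1}(nt\ln4+\ln(1/\epsilon))$ steps form a $t$-design with relative error $\epsilon$; see Ref.~\cite{BHH} and \cite[Lemma~1.4]{BH}.

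Part (b) uses the argument of Harrow, Recht and Chuang~\cite{HRC}. By volume comparison in the space of matrices, $\mathrm U(d)$ has an $\epsilon/2$-net with at most $(5/\epsilon)^{2d^2}$ points. Each ball $B_V\subset\mathrm{PU}(d)$ of radius $\epsilon/2$ therefore has Haar measure $v\ge(5/\epsilon)^{-2d^2}$. For the $k$-step circuit $W$, the expected measure of $WB_I\cap B_V$ is at least $v^2-(1-\gamma_\infty)^kv$. This is positive when $k>2d^2\ln(5/\epsilon)/\gamma_\infty$. Some such $W$ is then within $\epsilon$ of $V$.
\end{proof}

\section{Case study}\label{sec:case}

\subsection{Spin chains}

For the Ising chain $H=\sum_iJ_iZ_iZ_{i+1}+\sum_ih_iX_i$ discussed in Ref.~\cite{XLC}, with open boundaries, we have $\phi(H)=\min_iJ_i^2$. The weakest bond determines the gap up to a constant, at every length.

For $n\ge3$ and $|\delta|\le1$, consider instead
\[
H=\sum_{i=2}^{n-1}Z_{i-1}X_iZ_{i+1}+\delta Z_1Z_2.
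\]
Every cut has weight at least one, so $\phi(H)=\delta^2$. The graph is disconnected at $\delta=0$. One even term at the boundary opens a gap $\Theta(\delta^2)$ that does not shrink with $n$.

\subsection{Clifford gates}

For a Clifford gate, every purity $p(A,B)$ is a power of $1/2$. Also, $U^\dagger\widetilde U$ is a Pauli operator up to phase, so $r(U)\in\{0,1\}$. Since $p(\{i\},\varnothing)=1/2$, it follows that $\phi(U)\in\{0,\frac12\}$. Every Clifford gate therefore has either $\gamma_2=0$ or $\gamma_\infty=\Omega(n^{-3})$.

As an example, let $U$ apply $CZ$ to every edge of a connected graph on the qubits. It fixes each $Z_i$, and for every cut $A$ it spreads some $X_i$ with $i\in A$ outside $A$. Hence $e_A(U)>0$. Direct multiplication gives $U^\dagger\widetilde U\propto\prod_iZ_i^{\deg i}$. If some vertex has odd degree, $O(n^4t)$ steps give a $t$-design with constant relative error. If all degrees are even, weight parity is conserved, and the circuit never converges to a $2$-design.

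\subsection{Multiply controlled gates}

For $U=I-2|1^n\rangle\langle1^n|$, we have $\widetilde U=I-2|0^n\rangle\langle0^n|$. Thus $r(U)=1-(1-4/d)^2\le8/d$. Although this gate couples all qubits, its pattern transfer graph has gap at most $24\cdot2^{-n}$.

\section{Discussion and outlook}\label{sec:outlook}

Weak cuts and approximate spin-reversal symmetry account for every small gap of a pattern transfer graph. For Hamiltonians, this turns the connectivity assumption of Ref.~\cite{XLC} into a bound that is sharp up to a constant. For gates, the same two obstructions govern mixing on the whole projective unitary group.

We have not shown that the powers of $n$ in Theorems~\ref{thm:gate} and~\ref{thm:lift} are necessary. The first comes from summing over output qubits in Lemma~\ref{lem:compare}, and the other two from converting gaps to relative error. It is open whether $\gamma_\infty(U)=\Theta(\phi(U))$ for all gates.

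Our gaps are the standard one-step operator-norm gaps. A gate that moves a tensor factor to a different set of qubits has $\phi(U)=0$, yet may mix over several steps. The ensemble bound then applies to a block of steps, but we have not determined the best block length. Finally, Theorem~\ref{thm:lift} uses continuous single-qubit rotations. An extension to finite single-qubit gate sets would require a further idea.

\appendix
\section{Projections of colorings}\label{app:proj}

We prove Lemma~\ref{lem:proj}.

\subsection{One projection}

A settled set leaves $\omega_\kappa$ unchanged, so assume that $S$ is unsettled. Let $s=|S|$, and let $s_k$ be the number of its qubits with color $k$. The coefficients solve $Gy=x$, with indices ranging over the allowed colors. Here $x_k=(-1/2)^{s-s_k}$, and the Gram matrix $G$ has diagonal entries $1$ and off-diagonal entries $(-1/2)^s$. For $s\le3$, the solutions are
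\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\text{colors on }S&y&\sum_k|y_k|\\\hline
12&(-\frac25,-\frac25)&\frac45\\
33&(\frac15,\frac15)&\frac25\\
13&(-\frac35,\frac25)&1\\
23&(\frac25,-\frac35)&1\\
112&(-\frac12,\frac16,-\frac16)&\frac56\\
123&(\frac13,\frac13,\frac13)&1
\end{array}
\]
The remaining triples follow from the row $112$ by permuting colors.

For $s\ge4$, the off-diagonal entries in each column of $G$ have total absolute value at most $1/16$. Hence $\|y\|_1\le\frac{16}{15}\|x\|_1$. Among nonconstant colorings, convexity shows that $\sum_k2^{s_k-s}$ is largest for the counts $(s-1,1,0)$. Thus $\|x\|_1\le\frac12+3\cdot2^{-s}\le\frac{11}{16}$. This bound also holds for the constant color $3$ on an even set, where $\|x\|_1=2^{1-s}$. Therefore $\|y\|_1\le\frac{11}{15}<\frac56$, which proves (a).

\subsection{Two projections}

Let $S$ be critical. Every allowed color $k$ has $|y_k|\ge1/3$, and there are at least two such colors. If $S'$ is lossy in one of the colorings $\kappa(k)$, part (a) gives
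\[
\cn{\Pi_{S'}\Pi_S\omega_\kappa}\le1-\tfrac13\cdot\tfrac16=\tfrac{17}{18}.
\]
We show that this applies in all but one case.

If $|S'|\ge4$, then $S'$ is lossy unless it is settled. It contains a qubit outside $S$, so it is settled for at most one $k$.

If $|S'|=3$, then $S'$ is lossy unless its colors sum to $0$ modulo $3$. It shares one or two qubits with $S$, so this again happens for at most one $k$.

If $|S'|=2$, then $S'$ is lossy exactly when its colors sum to $0$ modulo $3$. When $S$ is a triple, all three values of $k$ occur, and one of them achieves this. When $S=\{i,j\}$ is a pair, write $S'=\{j,l\}$ with $l\notin S$. If $\kappa_l\in\{1,2\}$, take $k=3-\kappa_l$.

The remaining case is $S=\{i,j\}$, $S'=\{j,l\}$ and $\kappa_l=3$. Here the loss comes from the linear relation in Eq.~\eqref{eq:trine}. Exchanging colors $1$ and $2$ if necessary, we may take $y=(-\frac35,\frac25)$. On the qubits $(i,j,l)$,
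\begin{align*}
\Pi_{S'}\big(-\tfrac35\omega_{113}+\tfrac25\omega_{223}\big)
&=\tfrac1{25}\big[(9\omega_1+4\omega_2)\otimes\omega_{11}-6(\omega_1+\omega_2)\otimes\omega_{22}\big]\\
&=\tfrac1{25}\big[5\omega_{111}-4\omega_{311}+6\omega_{322}\big].
\end{align*}
The coefficients have total absolute value $3/5$, which completes the proof of (b). \qed

\end{document}
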